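# A SUPERPOSITION PROOF OF THE MARKOV PROPERTY OF NONRECURSIVE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Koster (1996) proved that the normal distribution of a uniquely solvable system of simultaneous linear equations, with uncorrelated errors and exogenous variables that fall into uncorrelated blocks, is global Markov with respect to the reciprocal graph of the system. This article derives the theorem from one linear identity. The solution of the system is written as a sum of two independent partial solutions, and conditioning on a separating set turns out to be the same as conditioning each summand on some of its own coordinates. No density, factorization theorem or inverse covariance matrix is needed. The proof therefore applies to errors and exogenous blocks with arbitrary distributions, provided they are mutually independent. A direct proof of the converse for the class of normal distributions (Markov perfectness) is also given.

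**1. Introduction.** Conditional independence statements can be read off the path diagram of a linear simultaneous equations (SE) system even when the diagram contains feedback loops. This is the main theorem of Koster (1996), Theorem 5.2. For uncorrelated exogenous variables it was found independently by Spirtes (1994, 1995).

Koster's proof computes the inverse covariance matrix, examines three kinds of entries, and passes from pairs of variables to sets by induction. Later proofs that allow correlated errors also use the inverse covariance matrix, after marginalizing the graph [Koster (1999) and Zhao (2024)]. The shortest earlier argument known to us is that of Spirtes, carried out for general error densities by Forré and Mooij (2017), Example 3.8.17. It obtains the density of each anterior subsystem by a change of variables, notes that the Jacobian is constant so that the density factorizes, and invokes the theorem that factorization implies the global Markov property [Lauritzen, Dawid, Larsen and Leimer (1990)]. All these arguments require a density or a nonsingular covariance matrix.

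The proof given here keeps only their graph theoretical opening, in which one passes to an anterior set and cuts it along the separator. Everything after that is replaced by the principle of superposition, expressed in identity (3.1) below. The only fact about conditional independence that we use is that two independent vectors remain independent when something is observed about each of them separately. Normality serves only to turn zero correlation into independence, so singular and discrete distributions need no further argument. We are not aware of an earlier proof at this level of generality.

The idea has precursors for discrete variables. In an example, Pearl and Dechter (1996), Section 3.1, explain a conditional independence by observing that the values of two variables in a feedback loop determine one function of each of two groups of disturbances. [Their general theorem needs an additional hypothesis; see Neal (2000).] Heymann, De Lara and Chancelier (2021), Section 5.3.1, prove a related lemma for two independent sources of noise and countably valued conditioning variables. Identity (3.1) shows that in a linear system this mechanism accounts for every separation statement, whatever the distributions.

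Section 2 fixes the terminology and records an elementary lemma. Section 3 states and proves the main theorem. Section 4, on which that proof does not depend, treats the converse and correlated errors. Section 5 mentions an open question.

**2. SE systems and their reciprocal graphs.** Consider a system with $p$ endogenous and $q$ exogenous variables,
$$Y=BY+CX+E.$$
Certain entries of $B$, $C$, $\Phi=\operatorname{Cov}(X)$ and $\Psi=\operatorname{Cov}(E)$ are designated as *structural zeros*. They include the diagonal of $B$. For $\Phi$ and $\Psi$ they are placed symmetrically and off the diagonal. The assumptions of Koster (1996) are the following.

SE-1. $E$ and $X$ are uncorrelated.

SE-2. $I-B$ is invertible.

SE-3. $(Y,X)$ is normal with mean zero.

SE-4. The four matrices vanish at their structural zeros.

SE-5. Every off-diagonal entry of $\Psi$ is a structural zero.

SE-6. The exogenous variables are partitioned into *blocks*, and the structural zeros of $\Phi$ are exactly the entries that belong to two different blocks.

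We write $\mathscr P$ for the set of distributions of $Z=(Y,X)$ allowed by SE-1 to SE-6.

The coordinates of $Z$ are indexed by $V=\{1,\dots,p+q\}$. The *reciprocal graph* $G$ on $V$ has an arrow $\beta\to\alpha$ when $\alpha\le p$ and the coefficient of $Z_\beta$ on the right of the $\alpha$th equation is not a structural zero. It has an undirected edge between any two vertices of the same block. Its *path components* are the singletons $\{1\},\dots,\{p\}$ and the blocks.

Let $\operatorname{bd}(\alpha)$ be the set of vertices from which an arrow or an undirected edge leads to $\alpha$. For $e\subseteq V$ put
$$\operatorname{cl}(e)=e\cup\bigcup_{\alpha\in e}\operatorname{bd}(\alpha),\qquad \operatorname{bd}(e)=\operatorname{cl}(e)\setminus e .$$
The set $e$ is *anterior* if $\operatorname{cl}(e)=e$, in which case it is a union of path components. The smallest anterior set containing $e$ is denoted by $\operatorname{an}(e)$. It consists of the vertices that have a path to $e$, where a path in $G$ respects the arrows and may have length zero.

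For an anterior set $d$, the *moral graph* $(G_d)^m$ arises from the subgraph on $d$ by dropping directions and making the boundary of each path component complete. A block is already complete and has empty boundary. Thus *two distinct vertices are adjacent in $(G_d)^m$ exactly when both lie in $\operatorname{cl}(u)$ for some path component $u\subseteq d$.*

The distribution of $Z$ is *global $G$-Markov* if $Z_a\perp Z_b\mid Z_c$ for all disjoint $a,b,c\subseteq V$ such that $c$ *separates* $a$ and $b$ in $(G_{\operatorname{an}(a\cup b\cup c)})^m$, that is, every path from $a$ to $b$ in that graph meets $c$.

We will write the system as
$$MZ=\varepsilon,\qquad M=\begin{bmatrix}I-B&-C\\0&I\end{bmatrix},\qquad \varepsilon=\begin{bmatrix}E\\X\end{bmatrix}.$$
The matrix $M$ is invertible by SE-2. By the definition of $G$, *the rows of $M$ indexed by a path component $u$ vanish outside the columns $\operatorname{cl}(u)$.*

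The following lemma is standard [cf. Dawid (1979)].

LEMMA 2.1. *Let $S$ and $T$ be independent random vectors and let $W=(f(S),g(T))$, with $f$ and $g$ measurable. Then $(S,W)\perp(T,W)\mid W$.*

PROOF. For bounded measurable $\varphi$ and $\psi$,
$$\mathbb E[\varphi(S)\psi(T)\mid W]=\mathbb E[\varphi(S)\mid f(S)]\;\mathbb E[\psi(T)\mid g(T)],$$
since, by independence, both sides have the same integral over every event $\{f(S)\in H_1,\ g(T)\in H_2\}$. Taking $\psi=1$ or $\varphi=1$ identifies the factors as $\mathbb E[\varphi(S)\mid W]$ and $\mathbb E[\psi(T)\mid W]$. Hence $S\perp T\mid W$, and functions of $W$ act as constants under this conditioning. $\square$

**3. The Markov property by superposition.** The last sentence of the next theorem is Theorem 5.2 of Koster (1996).

THEOREM 3.1. *Let $Y=BY+CX+E$, where $I-B$ is invertible and $B$ and $C$ vanish at their structural zeros, and let $G$ be the reciprocal graph. If $E_1,\dots,E_p$ and the blocks of $X$ are mutually independent, then the distribution of $(Y,X)$ is global $G$-Markov. In particular, every $P\in\mathscr P$, degenerate or not, is global $G$-Markov.*

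PROOF. The hypothesis says that the vectors $\varepsilon_u$, with $u$ ranging over the path components, are independent. Under SE-1 to SE-6 they are jointly normal and uncorrelated, so the hypothesis holds.

Suppose $c$ separates $a$ and $b$ in $(G_d)^m$, where $d=\operatorname{an}(a\cup b\cup c)$. The rows of $M$ indexed by $d$ are linearly independent and vanish outside the columns $d$. They therefore form an invertible system for $Z_d$, and from now on we restrict $M$, $Z$ and $\varepsilon$ to $d$. Let $s\supseteq a$ be the set of vertices that can be reached from $a$ in $(G_d)^m$ without meeting $c$, and let $t=d\setminus(s\cup c)\supseteq b$. No edge joins $s$ to $t$, so no set $\operatorname{cl}(u)$, $u\subseteq d$, meets both.

Let $D$ be the diagonal 0–1 matrix that selects the rows of those components $u$ for which $\operatorname{cl}(u)$ meets $s$. Then
$$S=M^{-1}D\varepsilon\qquad\text{and}\qquad T=M^{-1}(I-D)\varepsilon$$
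are independent, and $S+T=Z$. The selected rows of $M$ contain every nonzero entry of the columns $s$ and no nonzero entry of the columns $t$. Writing $Z^e$ for $Z$ with its coordinates outside $e$ set to zero, we thus have $D\varepsilon=DMZ=MZ^s+DMZ^c$. With $L=M^{-1}DM$, this gives
$$S=Z^s+LZ^c,\qquad T=Z^t+(I-L)Z^c. \tag{3.1}$$

By (3.1), $S_c$ and $T_c$ are functions of $Z_c$. Conversely, $Z_c=S_c+T_c$. So conditioning on $Z_c$ is conditioning on $W=(S_c,T_c)$. Again by (3.1), $Z_s$ is a function of $(S,W)$ and $Z_t$ is a function of $(T,W)$. Lemma 2.1 yields $Z_s\perp Z_t\mid Z_c$, and hence $Z_a\perp Z_b\mid Z_c$. $\square$

EXAMPLE 1 [Koster (1996), Example 3]. Let
$$Y_1=b_{12}Y_2+c_{11}X_1+E_1,\qquad Y_2=b_{21}Y_1+c_{22}X_2+E_2,$$
where $X_1,X_2,E_1,E_2$ are independent and $\Delta=1-b_{12}b_{21}\neq0$. The set $c=\{1,2\}$ separates $s=\{3\}$ from $t=\{4\}$. Here $S$ is the response of the system to $(X_1,E_1)$ and $T$ is its response to $(X_2,E_2)$, and
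$$S_c=\frac{Y_1-b_{12}Y_2}{\Delta}\begin{bmatrix}1\\ b_{21}\end{bmatrix},\qquad T_c=\frac{Y_2-b_{21}Y_1}{\Delta}\begin{bmatrix}b_{12}\\ 1\end{bmatrix}.$$
Observing $(Y_1,Y_2)$ thus amounts to observing $c_{11}X_1+E_1$ and $c_{22}X_2+E_2$. The first quantity involves only $(X_1,E_1)$ and the second only $(X_2,E_2)$, so $X_1\perp X_2\mid(Y_1,Y_2)$.

**4. The converse, and correlated errors.** Koster (1996), Theorem 6.1, obtains the converse of his theorem from results of Spirtes and his coauthors. For completeness we prove it directly. The series used below is akin to the expansion of connecting walks into treks in Zhao (2024), Section 4.3. A prime denotes transposition.

THEOREM 4.1. *Consider an SE system satisfying* SE-1 *to* SE-6. *Let $a,b,c\subseteq V$ be disjoint and put $d=\operatorname{an}(a\cup b\cup c)$. If $c$ does not separate $a$ and $b$ in $(G_d)^m$, then $Z_a\perp Z_b\mid Z_c$ fails for some nondegenerate $P\in\mathscr P$.*

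PROOF. Put $A_{\alpha\beta}=1/|V|$ if $\beta\in\operatorname{bd}(\alpha)$, and $A_{\alpha\beta}=0$ otherwise. The row sums of $A$ are less than 1, so $(I-A_{ee})^{-1}=\sum_{k\ge0}(A_{ee})^k$ for every $e\subseteq V$. For $\tau>0$ let $Z=(I-A)^{-1}\eta$, where the $\eta_\alpha$ are independent centered normal variables, with variance $1/\tau$ for $\alpha\in c$ and variance 1 otherwise. The first $p$ rows of $Z=AZ+\eta$ form an SE system with errors $\eta_1,\dots,\eta_p$, and each block $Z_u$ is a linear function of $\eta_u$. Hence the distribution of $Z$ is a nondegenerate member of $\mathscr P$.

Let $r=V\setminus c$, $Q=(I-A_{rr})^{-1}$, $R=QQ'$ and $N=(A_{cr})'A_{cr}$. The $(r,r)$ submatrix of $\operatorname{Cov}(Z)^{-1}$ is $R^{-1}+\tau N$. Its inverse is the conditional covariance matrix, so for small $\tau$
$$\operatorname{Cov}(Z_r\mid Z_c)=\sum_{k\ge0}(-\tau)^kR(NR)^k .$$
It therefore suffices to show that some $R(NR)^k$ has a nonzero entry with row in $a$ and column in $b$. Both $R$ and $N$ have nonnegative entries. Moreover, $R_{\alpha\beta}>0$ if some vertex has paths within $r$ to both $\alpha$ and $\beta$, and $N_{\alpha\beta}>0$ if $\alpha,\beta\in\operatorname{bd}(\gamma)$ for some $\gamma\in c$.

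Put $w=a\cup b\cup\operatorname{bd}(c)$, and call two vertices of $w$ *linked* if the corresponding entry of $R$ or $N$ is positive. For $\alpha\in d\setminus c$, follow a path from $\alpha$ to $a\cup b\cup c$, and let $\alpha^*$ be its first vertex in $w$. Up to $\alpha^*$ the path stays in $r$, and $\alpha^*=\alpha$ if $\alpha\in w$.

If $\alpha,\beta\in d\setminus c$ are adjacent in $(G_d)^m$, then both lie in $\{\gamma\}\cup\operatorname{bd}(\gamma)$ for some $\gamma\in d$. If $\gamma\in c$, then $\alpha^*=\alpha$ and $\beta^*=\beta$ are linked by $N$. If $\gamma\notin c$, then $\gamma^*$ is linked by $R$ to both $\alpha^*$ and $\beta^*$. A path from $a$ to $b$ in $(G_d)^m$ that avoids $c$ thus yields a chain of links from $a$ to $b$.

In a shortest such chain the interior vertices lie in $\operatorname{bd}(c)$, where the diagonal of $N$ is positive. The diagonal of $R$ is positive everywhere. By repeating vertices we can therefore make the links alternate as $R,N,R,\dots,N,R$. This gives the required positive entry. $\square$

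Together, Theorems 3.1 and 4.1 say that $\mathscr P$ is Markov perfect with respect to $G$.

REMARK 4.1. The proof of Theorem 3.1 also handles normal systems that satisfy only SE-1 to SE-4. Let $d$ be the smallest set that contains $a\cup b\cup c$ and the tail of every arrow pointing into it. Connect $\alpha,\beta\in d$ when $\operatorname{Cov}(\varepsilon_\alpha,\varepsilon_\beta)$ is not fixed at zero by the model, and let the resulting connected components $u$ take the place of the path components. Let $\operatorname{cl}(u)$ consist of $u$ and the tails of the arrows into $u$. The $\varepsilon_u$ are again independent, and the rows $u$ of $M$ again vanish outside $\operatorname{cl}(u)$. Hence $Z_a\perp Z_b\mid Z_c$ whenever $c$ separates $a$ and $b$ in the undirected graph on $d$ obtained by making every $\operatorname{cl}(u)$ complete. This is the augmented graph of Richardson (2003). For the Markov property under correlated errors, see Spirtes, Richardson, Meek, Scheines and Glymour (1998) and Koster (1999).

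**5. An open question.** Identity (3.1) depends on linearity, and some restriction on the equations is unavoidable. Spirtes (1995), Section 4, gives a nonlinear system with the graph of Example 1 and independent normal errors for which $X_1\perp X_2\mid(Y_1,Y_2)$ fails. It would be interesting to characterize the nonlinear feedback systems in which the information carried by a separating set still splits into one function of each of two independent groups of errors.
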